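# Unweighted Convex Clustering in Gaussian Kernel Spaces: At Most One Non-Convex Cluster and Sharp Bounds on Its Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering with uniform fusion weights returns only convex clusters. Running it in the feature space of a Gaussian kernel looks like a remedy, since there every partition of distinct points is linearly separable. We ask which shapes the kernel actually makes available. For every dataset, dimension, bandwidth and penalty, we prove that each cluster holding at most $4/7$ of the points is convex in the input space. Hence at most one cluster is non-convex. The exception does occur: any curve can be traced by a cluster, with exponentially many points. Even so, every cluster other than the whole dataset has sub-Gaussian tails on the scale of the distance from its centre to the remaining data. The largest possible elongation of a cluster among $n$ points has order exactly $\sqrt{\log n}$. In particular, the Gaussian kernel alone cannot recover balanced rings or interlocking moons under any tuning.

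## 1 Introduction

Convex clustering groups observations by attaching a centroid to each of them and penalising the distances between centroids (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). Given $x_1,\dots,x_n\in\mathbb R^d$ and a feature map $\phi$ into a Hilbert space $\mathcal H$, kernelized convex clustering (KCC) solves

$$
\min_{u_1,\dots,u_n\in\mathcal H}\ \frac12\sum_{i=1}^n\|\phi(x_i)-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|. \tag{1}
$$

Here $\gamma>0$ is the penalty and the $w_{ij}\ge0$ are the fusion weights. The minimiser is unique, and points with equal centroids form a cluster. The classical method corresponds to $\phi(x)=x$.

With uniform weights, the geometry of the classical method is well understood. Chiquet et al. (2017) and Jiang et al. (2020) characterised the sets that fuse. Nguyen and Mamitsuka (2021) proved that the clusters lie in disjoint balls, and Dunlap and Mourrat (2024) showed that even disjoint balls need not be recovered. Non-convex clusters can be recovered by localising the weights (Dunlap and Mourrat, 2022) or by re-embedding the data through shortest-path distances (Jiang et al., 2023). Rosen and Xu (2026) quantify the influence of the weights on the centroid error.

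Kernels suggest a third remedy. Kernelized versions of the objective appear in Zhu et al. (2014) and Donnat and Holmes (2019), and Vankadara et al. (2021) give recovery conditions for other kernel clustering methods. Pan et al. (2025) develop (1) specifically for non-convex data. They reduce it to a finite-dimensional problem, study its centroid error and recover a ring that surrounds several blobs. Their experiments combine a Gaussian kernel with nearest-neighbour weights, so they do not isolate the contribution of the kernel.

We isolate it by taking uniform weights. The linear theory then says that clusters lie in balls of $\mathcal H$. This gives little information about their shape in $\mathbb R^d$, because the preimage of such a ball can have many components and holes. We know of no earlier result on the input-space shape of KCC clusters.

**Contribution.** Our results for the Gaussian kernel are as follows.

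1. Every cluster with at most $4n/7$ points is convex (Theorem 1). Thus the convexity theorem of Nguyen and Mamitsuka survives kernelization, with at most one exceptional cluster. An approximate version holds for nearly uniform weights (Proposition 1).
2. A cluster holding a fraction $p<1$ of the data is sub-Gaussian, and its elongation is $O\big(\sqrt{\log(2/(1-p))}\big)$, with absolute constants (Theorem 2). The main tool is an inequality satisfied by every split of a cluster.
3. Any curve can be traced by a cluster that excludes prescribed points off the curve (Theorem 3). So the exception in Theorem 1 is real, and both rates in Theorem 2 are optimal.

## 2 Proposed Analysis

### 2.1 A Motivating Example

The synthetic dataset of Pan et al. (2025) has 200 points near a circle and four blobs of 50 points inside it. The blobs lie in the convex hull of the ring, so classical unweighted convex clustering cannot return the ring.

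After the Gaussian feature map, the 400 points are linearly independent and this obstruction disappears. One might therefore expect some bandwidth and penalty to recover the ring. We shall see that none does.

### 2.2 Problem Formulation

Unless stated otherwise, $w_{ij}=1$ and

$$
\langle\phi(x),\phi(y)\rangle=k(x,y)=e^{-|x-y|^2/2\sigma^2}.
$$

Write $\phi_i=\phi(x_i)$ and $[n]=\{1,\dots,n\}$. Repeated data points are allowed. For nonempty $B\subseteq[n]$, put

$$
X_B=\{x_i:i\in B\},\qquad m_B=\frac1{|B|}\sum_{i\in B}\phi_i .
$$

A *cluster* is a maximal set of indices on which the minimiser of (1) is constant. We do not study further processing of the centroids, such as the agglomerative step of Pan et al. A cluster $A$ is *convex* if $\operatorname{conv}X_A$ contains no $x_j$ with $j\notin A$.

Following Dunlap and Mourrat (2024), call $B$ *cohesive* if there are vectors $q_{ij}$, $i,j\in B$, with

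$$
q_{ij}=-q_{ji},\qquad \|q_{ij}\|\le\gamma,\qquad \phi_i-m_B=\sum_{j\in B}q_{ij}. \tag{2}
$$

The following is the only clustering result that we import.

**Fact 1** (Chiquet et al., 2017; Jiang et al., 2020; Nguyen and Mamitsuka, 2021; see Dunlap and Mourrat, 2024, Section 1.3). *For uniform weights and arbitrary vectors $\phi_1,\dots,\phi_n$:*

1. *Every cluster is cohesive, and every cohesive set is contained in a cluster.*
2. *Distinct clusters $A,B$ satisfy $\|m_A-m_B\|>\gamma(|A|+|B|)$.*

These statements were proved in Euclidean space. They apply in $\mathcal H$ because the minimiser lies in the span of the $\phi_i$ (Pan et al., 2025).

### 2.3 A Perspective from Density Level Sets

Fix a cluster $A$, and let $X,X'$ be independent draws from its empirical distribution. Define

$$
p=\frac{|A|}n,\qquad r=\gamma|A|,\qquad V=\mathbb E\|\phi(X)-m_A\|^2=1-\mathbb E\,k(X,X'),\qquad f(y)=\mathbb E\,k(X,y).
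$$

Thus $V$ is the feature variance of the cluster, and $f$ is its unnormalised kernel density estimate. Expanding the square gives $\|\phi(y)-m_A\|^2=2-V-2f(y)$. Consequently

$$
\Omega_A:=\{y:\|\phi(y)-m_A\|\le r\}=\{y:f(y)\ge\tau\},\qquad \tau:=1-\frac{V+r^2}2. \tag{3}
$$

This correspondence between feature balls and density level sets is standard (Phillips et al., 2015).

By (2), $X_A\subseteq\Omega_A$. By Fact 1, the regions of distinct clusters are disjoint. Hence

$$
f(x_i)\ge\tau\quad(i\in A),\qquad f(x_j)<\tau\quad(j\notin A). \tag{4}
$$

It remains to determine which level sets the optimisation can select.

## 3 Theoretical Properties

Gaussian features are at most $\sqrt2$ apart, so all the data fuse once $n\gamma\ge\sqrt2$. Before that happens, the radius $r=pn\gamma$ of a cluster is limited by its share of the data. A limited radius forces a small variance $V$ and a high level $\tau$. We show that every superlevel set of $f$ above the height $\sqrt V$ is convex, which leads to our first theorem. All proofs are in the Appendix.

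**Theorem 1.** *For every dataset in $\mathbb R^d$ and all $\sigma,\gamma>0$, each cluster $A$ with $|A|\le4n/7$ has a compact convex region $\Omega_A$. Consequently, all such clusters are convex, and any two of them are strictly separated by a hyperplane in $\mathbb R^d$. At most one cluster is non-convex.*

A dominant cluster can have $\tau$ close to zero, so it needs a different argument. We prove that the average kernel value across any split of a cluster exceeds $\tau$ by a definite amount. This forces the mass to decay exponentially away from a central point. Comparing that decay with the Gaussian decay of $k$ eliminates the bandwidth.

**Theorem 2.** *There are absolute constants $\kappa,C>0$ with the following property. For every cluster $A\ne[n]$, there is $c\in X_A$ such that, with $\Delta=\min_{j\notin A}|x_j-c|>0$,*

$$
\#\{i\in A:|x_i-c|\ge t\Delta\}\le2e^{-\kappa t^2}|A|\qquad\text{for all }t\ge0, \tag{5}
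$$

$$
\max_{i\in A}|x_i-c|\le C\Delta\sqrt{\log\frac2{1-p}}. \tag{6}
$$

These bounds leave room for a thin tail of rapidly decreasing mass. Such a tail exists and can follow any route.

**Theorem 3.** *Let $\Gamma\subset\mathbb R^d$ be a curve of finite length $\ell>0$. Let $y_1,\dots,y_L$, with $L\ge1$, be at distance at least $\delta>0$ from $\Gamma$. Take an integer $J\ge6(\ell/\delta)^2$, and let $z_0,\dots,z_J$ divide $\Gamma$ into $J$ consecutive arcs of equal length.*

*Form a dataset from $9L\,5^{J-j}$ copies of each $z_j$ and one copy of each $y_l$, so that $n\le12L\,5^J$. For $\sigma=\ell/J$ and a suitable $\gamma$, the copies of $z_0,\dots,z_J$ form a single cluster that contains no $y_l$.*

Taking $\Gamma$ to be a circle and $y_1$ its centre gives a non-convex cluster. Thus "at most one" in Theorem 1 cannot be improved.

To compare Theorems 2 and 3, define the *elongation* of a cluster $A\ne[n]$ by

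$$
\mathcal E(A)=\min_{c\in X_A}\frac{\max_{i\in A}|x_i-c|}{\min_{j\notin A}|x_j-c|}.
$$

**Corollary 1.** *Let $d\ge2$, and allow all $\sigma$ and $\gamma$.*

1. *Over datasets with at most $n$ points, the supremum of $\mathcal E(A)$ is $\Theta(\sqrt{\log n})$ as $n\to\infty$.*
2. *Over datasets of any size and clusters with $1-p\ge\alpha$, it is $\Theta(\sqrt{\log(1/\alpha)})$ as $\alpha\to0$.*
3. *The exponent $t^2$ in (5) has optimal order.*

*The implied constants do not depend on $d$. For the linear kernel, by comparison, $\mathcal E(A)\le3+2\sqrt2$.*

**Remark 1.** Some restriction on the weights is necessary. Suppose the data points are distinct. For large $\gamma$, each connected component of the weight graph fuses at its own feature mean. These means differ by linear independence, so the clusters are the components, whatever their shapes. Small departures from uniformity, however, change little.

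**Proposition 1.** *Suppose $1-\eta\le w_{ij}\le1$ with $0\le\eta\le1/60$. Let $A$ be a cluster with $p\le1/2$, and suppose $\theta:=20\eta/p\le1$. Then for some $c\in X_A$, the set $\theta c+(1-\theta)\operatorname{conv}X_A$ contains no $x_j$ with $j\notin A$.*

## 4 Consequences for Synthetic Datasets

The statements below are deductions that hold for all $\sigma$ and $\gamma$. They involve no simulation.

### 4.1 A Ring Around Blobs

In Section 2.1, the ring holds half of the data and is non-convex. By Theorem 1, it is never a cluster under uniform weights. The same holds for the variants in Pan et al. (2025) with three or more blobs, since $200/350=4/7$.

Their weights are $e^{-|x_i-x_j|^2/(2\cdot100^2)}$, truncated to six nearest neighbours. Without the truncation, data of diameter at most 7 satisfy the hypothesis of Proposition 1 with $\eta=1/400$. If the ring of Section 2.1 were then a cluster, shrinking its hull by 10% towards one of its points would exclude every blob point. Central blobs rule this out. Obtaining the ring as a cluster at this weight bandwidth therefore depends on the truncation.

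### 4.2 Two Balanced Classes

Suppose the data have two true classes of size $n/2$. Say that a clustering makes at most $e$ errors if two distinct clusters can be matched to the classes so that all but at most $e$ points lie in the cluster matched to their class.

**Corollary 2.** *If unweighted Gaussian KCC makes at most $e\le n/14$ errors, then some hyperplane in $\mathbb R^d$ misclassifies at most $e$ points.*

Balanced circles, moons or spirals whose convex hulls meet are therefore never recovered exactly. If every hyperplane misclassifies more than $n/14$ of their points, so does KCC.

## 5 Conclusion

Under uniform weights, the Gaussian kernel adds at most one non-convex cluster to the output of convex clustering. That cluster must hold more than $4/7$ of the data. It can follow any curve, but reaching a large elongation $t$ takes $\exp(\Theta(t^2))$ points. Recovering balanced non-convex groups as clusters of Gaussian KCC requires informative weights.

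# Appendix

We rescale the data so that $\sigma=1$ and keep the notation of Section 2.3. The symbol $\operatorname{avg}$ denotes a uniform average over indices.

## A Necessary Lemmas

The first lemma gives the factor $\sqrt2$ that Dunlap and Mourrat (2024) obtain for symmetric measures. It holds for arbitrary feature vectors.

**Lemma 1.** *Let $Q_{ij}=-Q_{ji}$ and $\|Q_{ij}\|\le r$ for $i,j$ in a finite set, and put $\xi_i=\operatorname{avg}_jQ_{ij}$. Then $\operatorname{avg}_i\|\xi_i\|^2\le r^2/2$. In particular, every cluster has $V\le r^2/2$.*

*Proof.* Let $W=\operatorname{avg}_i\|\xi_i\|^2$. The $\xi_i$ have mean zero, so $\operatorname{avg}_{i,j}\|\xi_i-\xi_j\|^2=2W$. Antisymmetry and the Cauchy–Schwarz inequality give

$$
W=\tfrac12\operatorname{avg}_{i,j}\langle\xi_i-\xi_j,Q_{ij}\rangle\le\tfrac r2\sqrt{2W}.
$$

For a cluster, take $Q_{ij}=|A|q_{ij}$ with $q$ as in (2). ∎

**Lemma 2.** *Every cluster $A\ne[n]$ satisfies*

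$$
n\gamma<p\sqrt{2-V}+(1-p)\sqrt2\qquad\text{and}\qquad\tau>\frac{1-p}4 .
$$

*Proof.* Put $B=[n]\setminus A$ and

$$
D=\sqrt{2-V},\qquad\lambda=pD+(1-p)\sqrt2,\qquad\beta=(1-p)\Big(1-\frac D{\sqrt2}\Big)\ge0.
$$

Then $D+\sqrt2\beta=\lambda$ and $p\beta+(1-p)\lambda/\sqrt2=1-p$.

Suppose $n\gamma\ge\lambda$. Extend the certificate (2) of $A$ to $[n]$ by setting

$$
q_{jl}=\frac{\lambda(\phi_j-\phi_l)}{\sqrt2\,n},\qquad q_{ji}=-q_{ij}=\frac{\phi_j-m_A+\beta(\phi_j-m_B)}n\qquad(i\in A;\ j,l\in B).
$$

Since $k\ge0$, we have $\|\phi_j-m_A\|\le D$, while $\|\phi_j-\phi_l\|$ and $\|\phi_j-m_B\|$ are at most $\sqrt2$. So each new vector has norm at most $\lambda/n\le\gamma$. The row sums of the extended array are

$$
p(\phi_j-m_A)+(1-p)(\phi_j-m_B)=\phi_j-m_{[n]}\qquad(j\in B),
$$

$$
\phi_i-m_A-(1-p)(m_B-m_A)=\phi_i-m_{[n]}\qquad(i\in A).
$$

Thus $[n]$ is cohesive, contradicting Fact 1. This proves $n\gamma<\lambda$.

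Now $r<p\lambda$ and $D\ge1$ give

$$
D-r>(1-p)\big(D(1+p)-\sqrt2\,p\big)\ge\frac{1-p}2.
$$

The second claim follows from $2\tau=(D-r)(D+r)\ge D-r$. ∎

**Lemma 3.** *Let $X,X'$ be independent with any common finitely supported distribution on $\mathbb R^d$. Put $f(y)=\mathbb E\,k(X,y)$ and $V=1-\mathbb E\,k(X,X')$. If $\sqrt V<\tau<1$, then $\{f\ge\tau\}$ is compact and convex, and $\log f$ is concave on it.*

*Proof.* Let $k_b,f_b,V_b$ be the same quantities at bandwidth $b\ge1$, so that $V_b\le V$. For a unit vector $v$, differentiation gives the familiar posterior-variance identity (see Efron, 2011):

$$
b^2\,\partial_v^2\log f_b(y)=-1+\frac1{f_b(y)^2}\,\mathbb E\left[k_b(X,y)\,k_b(X',y)\,\frac{\langle X-X',v\rangle^2}{2b^2}\right].
$$

Put $z=|X-X'|^2/4b^2$. The parallelogram law gives $k_b(X,y)k_b(X',y)\le e^{-z}$. The integrand is therefore at most

$$
2ze^{-z}\le2e^{-z}\sinh z=1-k_b(X,X').
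$$

Hence

$$
b^2\,\partial_v^2\log f_b(y)\le\frac V{f_b(y)^2}-1<0\qquad\text{whenever }f_b(y)\ge\tau. \tag{7}
$$

To turn this local statement into a global one, we vary the bandwidth. Suppose a segment $I$ has $f_1\ge\tau$ at both ends but $\min_If_1<\tau$. The function $b\mapsto\min_If_b$ is continuous and tends to 1, so it equals $\tau$ at some $b>1$.

At any fixed point, $f_b$ is either strictly increasing in $b$ or identically 1. Thus $f_b>\tau$ at both ends of $I$, and the minimum is attained in the interior. There the second derivative of $\log f_b$ along $I$ is non-negative, contradicting (7).

So $\{f\ge\tau\}$ is convex. It is compact because $f$ is continuous and vanishes at infinity. Concavity follows from (7) with $b=1$. ∎

**Lemma 4.** *Split a cluster $A$ into nonempty sets $S,T$, and let $s=|S|/|A|$. Then*

$$
\operatorname*{avg}_{i\in S,\,j\in T}k(x_i,x_j)\ge\tau+\frac{r^2}{10}\,s(1-s).
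$$

*Proof.* Write $t=1-s$, $h=st\le1/4$ and $Q_{ij}=|A|q_{ij}$. Let $V_S,V_T$ be the feature variances of the two parts. Averaging (2) over $i\in S$ and using $m_S-m_A=t(m_S-m_T)$ shows that

$$
\bar Q:=\operatorname*{avg}_{i\in S,\,j\in T}Q_{ij}=m_S-m_T.
$$

Define $\alpha,\beta\ge0$ by

$$
\alpha^2=\operatorname*{avg}_{i\in S}\Big\|\operatorname*{avg}_{j\in T}Q_{ij}-\bar Q\Big\|^2,\qquad\beta^2=\operatorname*{avg}_{j\in T}\Big\|\operatorname*{avg}_{i\in S}Q_{ij}-\bar Q\Big\|^2.
$$

The grand mean, the centred row means and the centred column means are orthogonal in $L^2(S\times T;\mathcal H)$. Therefore

$$
\|\bar Q\|^2+\alpha^2+\beta^2\le r^2. \tag{8}
$$

For $i\in S$, equation (2) gives

$$
\phi_i-m_S=t\Big(\operatorname*{avg}_{j\in T}Q_{ij}-\bar Q\Big)+s\operatorname*{avg}_{j\in S}Q_{ij}.
$$

Lemma 1, applied on $S$, yields $\sqrt{V_S}\le t\alpha+sr/\sqrt2$. Apply the Cauchy–Schwarz inequality with the weights $t^3$ and $s(1+t^2)$, whose sum is $1-h$. This gives the first bound below, and the second follows by symmetry:

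$$
tV_S\le(1-h)\Big(\alpha^2+\frac{hr^2}{2(1+t^2)}\Big),\qquad sV_T\le(1-h)\Big(\beta^2+\frac{hr^2}{2(1+s^2)}\Big).
$$

Moreover,

$$
\frac1{1+s^2}+\frac1{1+t^2}=\frac{3-2h}{2-2h+h^2}\le\frac85,
$$

since the inequality is equivalent to $(1-4h)(1-2h)\ge0$. Combining these bounds with (8),

$$
tV_S+sV_T+(1-h)\|\bar Q\|^2\le(1-h)\big(1+\tfrac45h\big)r^2\le\big(1-\tfrac h5\big)r^2.
$$

Add $V=sV_S+tV_T+h\|\bar Q\|^2$ to both sides. The left side becomes

$$
V_S+V_T+\|\bar Q\|^2=\operatorname*{avg}_{S\times T}\|\phi_i-\phi_j\|^2=2-2\operatorname*{avg}_{S\times T}k(x_i,x_j).
$$

The right side becomes $2-2\tau-hr^2/5$, which proves the claim. ∎

## B Theoretical Proofs

### Proof of Theorem 1

Use Lemma 2, the bound $\sqrt{2-V}\le\sqrt2(1-V/4)$, and the fact that $p(1-pV/4)$ increases on $[0,1]$. For $p\le4/7$ these give

$$
r<\sqrt2\,p\Big(1-\frac{pV}4\Big)\le\frac{4\sqrt2}7\Big(1-\frac V7\Big).
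$$

Put $G(v)=\frac{16}{49}(1-v/7)^2$. By Lemma 1, $V\le r^2/2<G(V)$. The function $G$ decreases on $[0,1]$, and $G(0.3)=718.24/2401<0.3$. Hence $V<0.3$.

The function $v/2+G(v)$ increases on $[0,1]$, so

$$
\tau>1-\frac V2-G(V)>1-0.15-0.3=0.55>\sqrt{0.3}>\sqrt V.
$$

Also $\tau<1$, since $r>0$. By Lemma 3, $\Omega_A$ is compact and convex. It therefore contains $\operatorname{conv}X_A$, and by (4) it contains no outside data point.

The regions of distinct clusters are disjoint, and disjoint compact convex sets are strictly separated by a hyperplane. Finally, at most one cluster has more than $4n/7$ points. ∎

### Proof of Theorem 2

Choose $c\in X_A$ with $\|\phi(c)-m_A\|^2\le V$, or equivalently $f(c)\ge1-V$. The map $\phi$ is 1-Lipschitz, so (4) and Lemma 1 give

$$
\Delta>r-\frac r{\sqrt2}>\frac r4.
$$

Put $\rho=|X-c|$, $\rho'=|X'-c|$ and $R=\max_{i\in A}|x_i-c|$.

**The case $r\le1/2$.** Here $2-2e^{-\rho^2/2}=\|\phi(X)-\phi(c)\|^2\le4r^2\le1$, so $\rho^2\le2\log2$. On this range, concavity in $\rho^2$ gives $2-2e^{-\rho^2/2}\ge\rho^2/2$. Thus $R\le2\sqrt2\,r\le12\Delta$. Both (5) and (6) follow for suitable absolute constants.

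From now on $r>1/2$, and hence $\Delta>1/8$.

**Bounding the central mass.** By Lemma 2, $\tau>0$. Therefore $3V\le V+r^2<2$, and $f(c)>1/3$. Since $f(c)\le\mathbb P(\rho\le3)+e^{-9/2}$, we obtain

$$
\mathbb P(\rho\le3)>\tfrac14. \tag{9}
$$

**Bounding the tail.** Let $s(u)=\mathbb P(\rho>u)$. For $u\ge3$, apply Lemma 4 to the split of $A$ at distance $u$ from $c$. Using (9), $r>1/2$ and $|X-X'|\ge|\rho-\rho'|$,

$$
\frac{s(u)^2}{640}\le\frac{r^2}{10}s(u)^2(1-s(u))^2\le\mathbb E\Big[\mathbf 1_{\{\rho'\le u<\rho\}}\,e^{-(\rho-\rho')^2/2}\Big]. \tag{10}
$$

This also holds trivially when $s(u)=0$.

We now adapt the classical passage from expansion to exponential concentration (Gromov and Milman, 1983). Because the left side of (10) is quadratic in $s(u)$, we work with the minimum of two samples. Set $a=1/640$ and

$$
Z=\mathbb E\,e^{a\min(\rho,\rho')}=1+a\int_0^\infty e^{au}s(u)^2\,du<\infty.
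$$

For $v\ge0$ we have $ve^{av-v^2/2}\le e^{(1+a)v-1-v^2/2}\le1$. Integrating (10) therefore gives

$$
a\int_3^\infty e^{au}s(u)^2\,du\le\mathbb E\Big[\mathbf 1_{\{\rho>\rho'\}}(\rho-\rho')\,e^{a\rho-(\rho-\rho')^2/2}\Big]\le\mathbb E\Big[\mathbf 1_{\{\rho>\rho'\}}e^{a\rho'}\Big]\le\frac Z2.
$$

Hence $Z\le e^{3a}+Z/2$, so $Z\le4$. By independence and Markov's inequality,

$$
\mathbb P(\rho\ge u)\le2e^{-au/2}\qquad(u\ge0). \tag{11}
$$

**Bounding the radius.** Evaluate $f$ at a point of $X_A$ at distance $R$ from $c$. By (4) and (11),

$$
\tau\le\mathbb P(\rho\ge R/2)+e^{-R^2/8}\le4e^{-aR/4},
$$

where we used $R^2/8\ge aR/4-a^2/8$. Thus $R\le(4/a)\log(4/\tau)$.

There are two lower bounds on $\tau$. Lemma 2 gives $\tau>(1-p)/4$. Evaluating $f$ at the outside point nearest to $c$, and using (4) and (9), gives $\tau>\frac14e^{-(\Delta+3)^2/2}$. Therefore

$$
R\le\frac4a\log\frac{16}{1-p},\qquad R\le\frac4a\Big(\log16+\frac{(\Delta+3)^2}2\Big)\le C_1\Delta^2.
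$$

The constant $C_1$ is absolute because $\Delta>1/8$. Multiplying these two bounds proves (6).

For (5), there is nothing to prove if $t\Delta>R$. Otherwise $t\le C_1\Delta$, so $t\Delta\ge t^2/C_1$. Then (11) gives $\mathbb P(\rho\ge t\Delta)\le2e^{-at^2/(2C_1)}$. ∎

### Proof of Theorem 3

After rescaling to $\sigma=1$, we have $|z_j-z_{j-1}|\le1$ and $|y_l-z_j|^2\ge(\delta J/\ell)^2\ge6J$.

Let $A_j$ be the union of the blocks of copies of $z_0,\dots,z_j$. Put $A=A_J$, $N=|A|$ and

$$
\epsilon_j=\frac{9L\,5^{J-j}}N,\qquad T_j=\sum_{i>j}\epsilon_i\le\frac{\epsilon_j}4,\qquad M_j=\|m_{A_j}\|^2,\qquad M=M_J.
$$

Choose $\gamma=r/N$, where $r^2=1+M-2\epsilon_J\in(0,2)$.

**The set $A$ is cohesive.** If $B,B'$ are disjoint cohesive sets with $\|m_B-m_{B'}\|\le\gamma(|B|+|B'|)$, then their union is cohesive. Indeed, keep both certificates and put $q_{ij}=-q_{ji}=(m_B-m_{B'})/(|B|+|B'|)$ for $i\in B$, $j\in B'$.

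A block of identical points is cohesive. By induction, it suffices to prove

$$
\|\phi(z_j)-m_{A_{j-1}}\|\le\gamma|A_j|=r(1-T_j),\qquad1\le j\le J. \tag{12}
$$

Positivity of $k$ gives $M\ge(1-T_{j-1})^2M_{j-1}$, whence $M_{j-1}\le M+2T_{j-1}$. The copies of $z_{j-1}$ alone contribute at least $e^{-1/2}\epsilon_{j-1}$ to $\langle\phi(z_j),m_{A_{j-1}}\rangle$. Thus

$$
\|\phi(z_j)-m_{A_{j-1}}\|^2\le1+M+\big(\tfrac12-2e^{-1/2}\big)\epsilon_{j-1}<1+M-0.7\,\epsilon_{j-1}.
$$

On the other hand,

$$
r^2(1-T_j)^2\ge1+M-2\epsilon_J-4T_j\ge1+M-3\epsilon_j=1+M-0.6\,\epsilon_{j-1}.
$$

This proves (12). By Fact 1, $A$ lies in a cluster $A'$.

**No $y_l$ belongs to $A'$.** Put $\nu=L/N=\epsilon_J/9\le1/8$. Then $\gamma|A'|\le r+\sqrt2\,\nu$ and $\|m_{A'}-m_A\|\le\sqrt2\,\nu$. If $y_l\in X_{A'}$, cohesiveness of $A'$ gives

$$
1+M-2\langle\phi(y_l),m_A\rangle=\|\phi(y_l)-m_A\|^2\le(r+2\sqrt2\,\nu)^2\le r^2+9\nu=1+M-\epsilon_J.
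$$

Since $\epsilon_J=4/(5^{J+1}-1)$, this forces $\langle\phi(y_l),m_A\rangle>\frac25\,5^{-J}$. But the distance bound gives $\langle\phi(y_l),m_A\rangle\le e^{-3J}<20^{-J}\le\frac14\,5^{-J}$. Hence $A'=A$. ∎

### Proofs of the Corollaries

**Corollary 1.** The upper bounds follow from (6) and $1-p\ge1/n$.

For the lower bounds, fix $J\ge1$ and let $\Gamma$ be a segment of length $\ell=\sqrt{J/6}$. Take as outside points the $L=J+1$ translates $z_j+v$, where $v$ is a unit normal to $\Gamma$. Theorem 3 applies with $\delta=1$.

For every $c\in X_A$, the nearest outside point is at distance 1, and some end of $\Gamma$ is at distance at least $t:=\ell/2$. Hence $\mathcal E(A)\ge\sqrt{J/24}$, while

$$
\frac1{1-p}\le n\le12(J+1)5^J.
$$

Taking the largest admissible $J$ proves both lower bounds. For every $c\in X_A$, at least a fraction $\epsilon_J\ge\frac45\,5^{-24t^2}$ of $A$ lies at distance at least $t\Delta$ from $c$. So the exponent in (5) has optimal order.

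For the linear kernel, Lemma 1 gives $c\in X_A$ within $r/\sqrt2$ of $m_A$. Fact 1 then gives

$$
\mathcal E(A)\le\frac{1+1/\sqrt2}{1-1/\sqrt2}=3+2\sqrt2.\qquad∎
$$

**Corollary 2.** Each matched cluster has at most $n/2+e\le4n/7$ points. By Theorem 1, a hyperplane strictly separates the two. It correctly classifies every point that lies in the cluster matched to its class. ∎

### Proof of Proposition 1

The optimality conditions of (1) read $\phi_i=u_i+\sum_{j\ne i}w_{ij}q_{ij}$. Here $q_{ij}=-q_{ji}$, and $q_{ij}/\gamma$ is a subgradient of the norm at $u_i-u_j$. The same centroids therefore solve the uniform-weight problem for the vectors $\phi_i'=u_i+\sum_{j\ne i}q_{ij}$.

Put $\epsilon=\eta/p\le1/20$ and $r_\pm=(1\pm2\epsilon)r$. Then $\|\phi_i-\phi_i'\|\le\eta\gamma n=\epsilon r$. Applying Fact 1 and Lemma 1 to the $\phi'_i$ gives

$$
\|\phi_i-m_A\|\le r_+\ \ (i\in A),\qquad\|\phi_j-m_A\|>r_-\ \ (j\notin A),\qquad\sqrt V\le\frac r{\sqrt2}+\epsilon r\le\frac{r_+}{\sqrt2}.
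$$

Also $(1-\eta)\gamma n<\sqrt2$. Otherwise the choice $w_{ij}q_{ij}=(\phi_i-\phi_j)/n$ would certify a single cluster. Hence

$$
V\le\frac{r_+^2}2<\Big(\frac{p+2\eta}{1-\eta}\Big)^2\le\Big(\frac{32}{59}\Big)^2<0.3.
$$

Let $\tau_\pm=1-(V+r_\pm^2)/2$. Then $\tau_+>0.55>\sqrt V$. By Lemma 3, the set $\{f\ge\tau_+\}$ is convex and $\log f$ is concave on it. In particular, it contains $\operatorname{conv}X_A$.

Choose $c\in X_A$ with $f(c)\ge1-V\ge\tau_+(1+z)$, where $z=r_+^2/(4\tau_+)<0.4$. On this range $\log(1+z)\ge0.8z$. For $x\in\operatorname{conv}X_A$, log-concavity gives

$$
f\big(\theta c+(1-\theta)x\big)\ge\tau_+(1+z)^\theta\ge\tau_++\frac{\theta r_+^2}5\ge\tau_++4\epsilon r^2=\tau_-.
$$

Every outside data point has $f<\tau_-$, which completes the proof. ∎

## C Effect of Different Kernels

The proof of Theorem 1 adapts to other radial kernels $k(x,y)=g(|x-y|/\sigma)$. Suppose $g$ is positive and strictly decreasing, with $g(0)=1$. Suppose also that $y\mapsto g(|y|)$ is twice continuously differentiable and, for some $K>0$ and $g_0\in(0,1)$,

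$$
\nabla^2g(|y|)\preceq K\big(g_0-g(|y|)\big)I.
$$

Lemmas 1 and 2 are unchanged, and they give $\tau\ge1-\frac34r^2>1-\frac32p^2$. At the interior minimum in the proof of Lemma 3, we would have $0\le b^2\partial_v^2f_b\le K(g_0-\tau)$. Thus every cluster with $p^2\le\frac23(1-g_0)$ is convex.

For the Cauchy kernel $g(t)=1/(1+t^2)$, the largest Hessian eigenvalue is $8g^2(\frac34-g)\le\frac92(\frac34-g)$. So all clusters with $p\le1/\sqrt6$ are convex, and at most two clusters are non-convex.

No such bound holds for all polynomial kernels. Take $k(x,y)=(xy)^2$ and the data $\pm1,\dots,\pm N$ on the line. For small $\gamma$ the clusters are the pairs $\{\pm j\}$, and $N-1$ of them are non-convex.

## D Remarks on Future Works

**The critical fraction.** We do not claim that $4/7$ is the best constant in Theorem 1. Theorem 3 shows only that the best constant is below 1. The constants in Theorems 2 and 3 have not been optimised either.

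**Intermediate weights.** Proposition 1 treats nearly uniform weights, while Remark 1 shows that disconnected weight graphs allow arbitrary shapes. We have not determined the smallest weight contrast that lets a minority cluster surround other data.
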